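# Quadratic overshoot in global exponential tracking of flexible-joint port-Hamiltonian robots: an obstruction from trapped geodesics and a matching design

Claude

*Autonomous unpublished manuscript*

**Summary.** Flexible-joint robots (FJRs) with block-diagonal inertia and linear springs can track a reference globally and exponentially, at any rate, in the error coordinates produced by the design. We ask whether this also holds for the physical state, with a bound proportional to the initial error, as it does for rigid robots. For three or more joints and a $C^1$-open and dense set of periodic link inertia matrices, we prove that no continuous controller achieves such a bound at a rate above the natural damping rate of the links, whatever the stiffness and the available torque. Above twice that rate, the bound must grow quadratically with the initial error. A sampled-data design attains quadratic growth for every periodic model. For undamped links and a dense set of inertia matrices, no controller of any kind achieves a growth exponent below two. Serial arms are not generic in this sense, and both behaviors occur among those with undamped links. Every arm with two revolute joints admits a linear bound, whereas a gantry with an oblique wrist and a heavy payload requires a quadratic one under continuous control.

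**Keywords:** flexible-joint robots, tracking control, port-Hamiltonian systems, global exponential stability, closed geodesics

## 1 Introduction

The motors of an FJR act on its links only through springs, and much of the theory of these robots aims to recover what can be done with rigid joints. Spong [1] showed that the model with block-diagonal inertia is globally feedback linearizable. Brogliato, Ortega and Lozano [2] compared global tracking controllers based on decoupling, backstepping and passivity. Loría [3] studied global tracking with approximate differentiation in place of velocity measurements.

In the port-Hamiltonian (pH) framework, Jardón-Kojakhmetov et al. [4] used singular perturbations. Reyes-Báez, van der Schaft, Jayawardhana and Pan [5] removed the need for time-scale separation by means of virtual contraction based control. Their closed loop has the form of a fully actuated system, and injected damping adds to physical damping in their formula for the convergence rate. Related contraction methods are due to Manchester and Slotine [6] and Wang et al. [7].

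For a rigid robot with revolute joints, the controller of Slotine and Li [8] with known parameters gives global exponential stability (GES) at any rate $\lambda$: the state error is at most $ce^{-\lambda t}$ times its initial value. For FJRs, the exponential estimates of [1] and [5] hold in coordinates that depend superlinearly on the physical state. Such changes of coordinates need not preserve GES; see [6, Remark 3] and Grüne, Sontag and Wirth [9]. The distinction is physically meaningful, because the size of the state measures the energy in the springs and motors. To our knowledge, it has not been determined whether GES in the physical state is achievable.

In this work we show that it generically is not, and we determine what replaces it. Let $d$ be the natural damping rate of the links. For at least three joints and a $C^1$-open and dense set of periodic inertia matrices, no continuous controller gives GES at a rate $\lambda>d$. For $\lambda>2d$, the best bound for such controllers is exactly quadratic in large initial errors. Thus injected damping cannot replace physical link damping without this cost, however stiff the joints are. For undamped links and a dense set of inertia matrices, GES is also impossible for discontinuous, hybrid and open-loop controllers. These results are consistent with the convergence claims of [5], and they bound the transients of all such designs.

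The mechanism is a fast motion of the links along a geodesic that stays in a bounded set of joint positions. The springs then do almost no net work on the links unless the motors travel very far. Trapped rays play a similar role for wave equations (Ralston [10]; Bardos, Lebeau and Rauch [11]), and Hairer and Mattingly [12] studied slow dissipation from fast oscillators. Our topological argument is the retract principle of Ważewski [13], which Polekhin [14] applied to the stabilization of pendulums. Rifford [15] closed geodesics by $C^1$-small conformal changes, as we do below.

Section 2 collects the preliminaries, and Section 3 states the problem and the main theorem. Section 4 contains the design and the lower bounds. Section 5 treats three specific robots, and Section 6 concludes.

## 2 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm. The letter $c$ denotes positive constants that may depend on the robot, the reference and the rate, but not on the initial state. In the lower bounds they are also independent of the controller. We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/3]$ and $0$ on $[2/3,\infty)$.

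### 2.1 Exponential tracking and overshoot

**Definition 1.** A *controller* assigns to each initial state $x_0$ a locally integrable input for which the solution $x(t)$ exists on $[0,\infty)$. It is *continuous* if $(t,x_0)\mapsto x(t)$ is continuous.

Every locally Lipschitz feedback with a forward complete closed loop is a continuous controller. It may be time-varying or dynamic, provided that its internal state is initialized continuously in $x_0$. This includes the controllers of [5].

**Definition 2.** A controller tracks $x_d(\cdot)$ with *rate* $\lambda>0$ and *overshoot* $\kappa$ if $\kappa:[0,\infty)\to[0,\infty)$ is nondecreasing and
$$|x(t)-x_d(t)|\le \kappa\big(|x_0-x_d(0)|\big)\,e^{-\lambda t}\qquad\text{for all }x_0\text{ and }t\ge0. \tag{1}$$
It achieves *GES at rate* $\lambda$ if $\kappa$ can be taken linear.

### 2.2 Geodesics of the kinetic energy

A smooth positive definite matrix $M(q)$, $q\in\mathbb R^n$, defines a Riemannian metric whose geodesics are the force-free motions. We write $\operatorname{Hess}$ for its covariant Hessian. Joint angles are real numbers, so along a geodesic that is closed in $\mathbb R^n$ no joint makes a net revolution.

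**Definition 3.** Let $n\ge2$. A compact set $\mathcal K\subset\mathbb R^n$ is a *trap* if smooth coordinates $(s,y)\in\mathbb S^1\times\mathbb R^{n-1}$ on a neighborhood of $\mathcal K$ identify it with $\mathbb S^1\times\{|y|\le1\}$, and $h=|y|^2$ satisfies $\operatorname{Hess}h(v,v)>0$ for every $v\neq0$ tangent to $\partial\mathcal K$.

In other words, a trap is a solid torus with strictly convex boundary.

**Definition 4.** A geodesic that is closed in $\mathbb R^n$ is *$N$-elliptic* if its Poincaré return map has multipliers $e^{\pm2\pi i\nu_1},\dots,e^{\pm2\pi i\nu_{n-1}}$, where $\nu$ is real and $k\cdot\nu\notin\mathbb Z$ for all integer vectors $k$ with $0<\sum|k_j|\le N$.

**Theorem 1 (Birkhoff normal form [16, Appendix 7]).** *Let $\Pi_a$ be a smooth family of local symplectic maps. Suppose that $\Pi_0$ has a fixed point with multipliers as in Definition 4, with $N\ge3$. For small $a$ there are complex coordinates $\zeta_a(z)$, centered at the nearby fixed point and smooth in $(z,a)$, in which $\Pi_a$ multiplies each coordinate by a factor of modulus one, up to an error $O(|\zeta_a|^N)$. In particular,*
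$$|\zeta_a(\Pi_a z)|\le|\zeta_a(z)|+c\,|\zeta_a(z)|^N. \tag{2}$$

The dependence on $a$ is smooth because the normalization consists of finitely many algebraic steps whose denominators are nonzero at $a=0$.

## 3 Problem statement

### 3.1 Flexible-joint robots as port-Hamiltonian systems

We use the model of [5] with constant motor parameters. Let $q,\theta\in\mathbb R^n$ be the link and motor positions, let $p,p_m$ be their momenta, and put $x=(q,\theta,p,p_m)$. The Hamiltonian is
$$H=T+\tfrac12p_m^\top J^{-1}p_m+P(q)+\tfrac12(\theta-q)^\top K(\theta-q),\qquad T=\tfrac12p^\top M^{-1}(q)p,$$
and the dynamics are
$$\dot q=\frac{\partial H}{\partial p},\quad \dot\theta=\frac{\partial H}{\partial p_m},\quad \dot p=-\frac{\partial H}{\partial q}-D(q)\dot q,\quad \dot p_m=-\frac{\partial H}{\partial\theta}-D_m\dot\theta+u. \tag{3}$$
Here $J,K>0$ and $D_m\ge0$ are constant, $M(q)>0$, $D(q)\ge0$ and $P(q)$ are smooth, and $u\in\mathbb R^n$ is unconstrained.

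The *natural damping rate* $d$ is the least number such that $D(q)\le d\,M(q)$ for all $q$. We assume that it is finite. The model is *periodic* if $M,D,P$ are $2\pi$-periodic in each $q_i$, as they are for revolute joints.

Let $G=K(\theta-q)-\nabla P(q)$ be the net potential force on the links. With the usual Coriolis matrix $C$,
$$M(q)\ddot q+C(q,\dot q)\dot q+D(q)\dot q=G. \tag{4}$$
Since $\dot G=K(\dot\theta-\dot q)-\nabla^2P\,\dot q$, we have
$$c^{-1}(1+|x|)\le 1+|q|+|\dot q|+|G|+|\dot G|\le c\,(1+|x|). \tag{5}$$
This holds globally for periodic models, and for every model while $q$ stays in a fixed compact set.

The map $x\mapsto(q,\dot q,\ddot q,q^{(3)})$ is a diffeomorphism, and every $C^4$ link motion is produced by a unique continuous input [1]. A motion can therefore be specified through $q(\cdot)$, or through a $C^2$ force $G(\cdot)$.

### 3.2 Tracking problem and main result

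Fix a smooth reference $q_d(t)$ that is bounded together with its first four derivatives. It determines a bounded state trajectory $x_d(t)$. The problem is to find the least possible growth of $\kappa$ in (1).

Let $\mathcal M$ be the set of smooth periodic inertia matrices, with the $C^1$ topology. This is the topology of uniform convergence of the coefficients $M$ and $C$ in (4).

**Theorem 2.** *Let $n\ge3$. There are an open and dense set $\mathcal M_1\subset\mathcal M$ and a dense set $\mathcal M_2\subset\mathcal M$ such that the following hold for every periodic model (3) and every reference.*

*(a) For every $M\in\mathcal M$, there is a continuous controller that satisfies (1) at every rate $\lambda$, with $\kappa(r)=c_\lambda(r+r^2)$.*

*(b) If $M\in\mathcal M_1$, no continuous controller achieves GES at a rate $\lambda>d$. If $\lambda>2d$, every continuous controller satisfying (1) has $\kappa(r)\ge cr^2$ for all large $r$.*

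*(c) If $M\in\mathcal M_2$ and $D=0$, every controller satisfying (1), at any rate, has $\kappa(r)\ge r^\alpha$ for each $\alpha<2$ and all large $r$.*

## 4 Control design and convergence analysis

### 4.1 A controller with quadratic overshoot

**Proposition 1.** *For every periodic model, with any number of joints, there are a time $t_f$ and a continuous controller such that $x(t)=x_d(t)$ for $t\ge t_f$ and*
$$|x(t)-x_d(t)|\le c\,(r+r^2)\quad\text{for all }t\ge0,\qquad r=|x_0-x_d(0)|.$$

*Proof.* Put $R=1+r$. We concatenate a fixed number of stages of unit duration, and $\chi$ is evaluated at the time $t$ elapsed in the current stage. Every stage will satisfy
$$|q|+|\dot q|+|G|\le cR,\qquad |\dot G|\le cR^2. \tag{6}$$

**Step 1: Unloading the springs and stopping the links.** First apply $G=\chi(t)\big(G(0)+t\dot G(0)\big)$. Since $\dot T\le G^\top\dot q$, the speed stays below $cR$. Moreover $|\dot G|\le cR$.

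Let $\xi(\sigma)$ solve (4) with $G=0$ from the resulting link state. Then $|\xi'|\le cR$ and $|\xi''|\le cR^2$. Follow $q=\xi(\sigma(t))$ with $\dot\sigma=\chi$ and $\sigma(0)=0$. This requires
$$G=\ddot\sigma\,M\xi'+(\dot\sigma-\dot\sigma^2)D\xi',$$
which satisfies (6) and vanishes near both ends of the stage. The links are now at rest.

**Step 2: Returning to the origin.** Following a straight line at speed $R$ can require $|\dot G|$ of order $R^3$, so we travel along geodesics.

A path $\xi:[0,1]\to\mathbb R^n$ is traversed from rest to rest by $q=\xi(\sigma)$ with $\sigma=1-\chi$. If $\xi$ is a geodesic with speed at most $cR$, then $G=\ddot\sigma M\xi'+\dot\sigma D\xi'$, and (6) holds. It also holds for straight segments of bounded length. We need a route made of such pieces that depends continuously on the starting point.

Minimizing length in a free homotopy class of the torus $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$ gives, for each $i$, a geodesic with $\gamma_i(s+2\pi)=\gamma_i(s)+2\pi e_i$. Thus $|\gamma_i(s)-se_i|\le c$.

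Choose a finite partition of unity $\{w_j\}$ on $\mathbb T^n$ and continuous functions $\psi_j$ with values in $[0,1]$. We require that $\psi_j=1$ on the support of $w_j$ and that $\psi_j$ is supported in a small open ball. On the preimage of that ball in $\mathbb R^n$ there is a locally constant map $k_j(y)\in2\pi\mathbb Z^n$ with $|y-k_j(y)|\le c$.

To move from $y$ to $y+Se_i$, put $s_0=0$, $s_j=S\sum_{l\le j}w_l(y)$, and
$$\xi_j(s)=(1-\psi_j(y))(y+se_i)+\psi_j(y)\big(k_j(y)+\gamma_i(s)\big).$$
For each $j$ in turn, go straight from $y+s_{j-1}e_i$ to $\xi_j(s_{j-1})$, follow $\xi_j$ to $\xi_j(s_j)$, and go straight to $y+s_je_i$. The straight pieces have bounded length. The middle piece is a geodesic if $w_j(y)>0$, and a point otherwise. All pieces depend continuously on $(y,S)$. Applying this construction for $i=1,\dots,n$ with $S=-y_i$ brings the links to rest at $\bar q=0$.

**Step 3: Joining the reference.** Follow $\chi\bar q+(1-\chi)q_d$ for one stage, and $q_d$ thereafter. Call the complete motion $q^{\rm far}$. By (5) and (6), its state is bounded by $cR^2$.

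For small errors use $q^{\rm near}=q_d+\chi\,\varpi$, where $\varpi$ is the cubic polynomial that matches the initial values of $q-q_d$ and its first three derivatives. Its state error is at most $cr$ for $r\le2$.

Finally, take $q=\beta(r)q^{\rm near}+(1-\beta(r))q^{\rm far}$, where $\beta$ is continuous, equals $1$ for $r\le1$ and equals $0$ for $r\ge2$. The two motions have the same derivatives up to order three at time zero, so their combination starts at $x_0$. Its state is uniformly bounded for $1\le r\le2$. This proves the estimate for all $r$. ∎

The constants do not depend on the starting time. Repeating the construction every $t_f$ time units therefore gives a sampled-data state feedback.

**Remark 1.** Suppose that the model is not periodic, but that $M$, $M^{-1}$, $D$ and $\nabla P$ are bounded with bounded derivatives. Step 2 can then be replaced by one minimizing geodesic. The same estimate follows, for a controller that may be discontinuous.

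### 4.2 Lower bounds for continuous controllers

The lower bounds rest on the energy balance
$$\mathcal E:=T-G^\top q,\qquad \dot{\mathcal E}=-\dot q^\top D\dot q-\dot G^\top q. \tag{7}$$
The last term contains the link position rather than its velocity. It stays small during fast motion in a bounded region unless $G$ varies rapidly.

**Lemma 1.** *Let $\mathcal K$ be compact. Consider a motion with $T(0)=R^2$ and $|x(t)-x_d(t)|\le Be^{-\lambda t}$. Put*
$$b(t)=1+Be^{-\lambda t},\qquad \Gamma(t)=\sup_{0\le s\le t}e^{2ds}b(s)+\int_0^te^{2ds}b(s)\,ds.$$
*As long as $q$ remains in $\mathcal K$,*
$$\sqrt T+|G|+|\dot G|\le c\,b,\qquad e^{2dt}\,T(t)\ge R^2-c\,\Gamma(t). \tag{8}$$

*Proof.* The first inequality follows from (5), and it gives $|\mathcal E-T|\le cb$. Since $\dot q^\top D\dot q\le2dT$, equation (7) yields $\frac{d}{dt}(e^{2dt}\mathcal E)\ge-c\,e^{2dt}b$. Integration gives the second inequality. ∎

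Now let $\mathcal K$ be a trap. For $R\ge1$ and $|y|\le1$, let $x_R(y)$ be the state with link position $(0,y)$, link velocity along $\partial/\partial s$, kinetic energy $T=R^2$, and $\theta=p_m=0$. Then $|x_R(y)-x_d(0)|\le c_0R$ for a constant $c_0$. Let $t_y=\inf\{t:q(t)\notin\mathcal K\}$ be the exit time of the motion from $x_R(y)$.

**Lemma 2.** *There is $\eta>0$ such that, for every continuous controller and every $R\ge1$, the conditions*
$$t_y<\infty,\qquad |G-D\dot q|<\eta T\ \text{ on }[0,t_y] \tag{9}$$
*cannot hold for all $|y|\le1$.*

*Proof.* Along (4),
$$\ddot h=\operatorname{Hess}h(\dot q,\dot q)+dh\big(M^{-1}(G-D\dot q)\big).$$
By compactness we can choose $\eta$ so that $h=1$, $\dot h=0$ and $|G-D\dot q|<\eta T$ imply $\ddot h>0$.

Suppose that (9) holds for all $y$. If $h(t)=1$ at some $t\le t_y$, then $\dot h(t)\ge0$, because $h\le1$ at earlier times and $\dot h(0)=0$. Hence $h>1$ immediately after $t$. It follows that $h<1$ on $[0,t_y)$ and $h>1$ immediately after $t_y$. These strict inequalities and the continuity of the controller make $t_y$ continuous in $y$.

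Moreover $t_y=0$ when $|y|=1$. The transverse coordinate of $q(t_y)$ is therefore a continuous retraction of the unit ball onto its boundary. This contradicts Brouwer's theorem. ∎

**Proposition 2.** *Suppose that $M$ has a trap and that a continuous controller satisfies (1) with $\lambda>d$. If $\lambda\ne2d$, then for all large $r$*
$$\kappa(r)\ge c\,r^{\alpha},\qquad \alpha=\min\{2,\lambda/d\},$$
*where $\alpha=2$ if $d=0$. If $\lambda=2d$, the bound holds for every $\alpha<2$.*

*Proof.* Lemma 1 remains true if $d$ is increased. We may therefore assume that $d>0$ and $\lambda\ne2d$.

Let $A>1$ be a large constant and put $\delta=A^{-\max\{2,\lambda/d\}}$. The constants $c$ below do not depend on $A$. Suppose that $B:=\kappa(c_0R)\le\delta R^\alpha$ for some $R>A$, and define $t_*$ by $Re^{-dt_*}=A$. Then
$$\Gamma(t_*)\le c\Big[(R/A)^2+B\max\{1,(R/A)^{2-\lambda/d}\}\Big]\le cR^2/A^2,\qquad b(t_*)\le2.$$
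Consider the motion from $x_R(y)$. If $A$ is large, (8) gives, for $t\le\min\{t_y,t_*\}$,
$$T\ge\tfrac12R^2e^{-2dt}\ge\tfrac12A^2,\qquad b\le e^{-2dt}\,\Gamma(t_*)\le cT/A^2.$$
Consequently $|G-D\dot q|\le c(b+\sqrt T)\le cT/A<\eta T$.

If $t_y\ge t_*$, then $A^2/2\le T(t_*)\le c\,b(t_*)^2\le4c$, which is false for large $A$. Thus $t_y<t_*$ for every $y$, contradicting Lemma 2. We conclude that $\kappa(c_0R)>\delta R^\alpha$ for every $R>A$. ∎

The same argument limits braking, without any assumption of exponential convergence.

**Corollary 1.** *Suppose that $M$ has a trap and $D=0$. There is $\varepsilon>0$ with the following property. For every continuous controller and every large $R$, some motion with $T(0)=R^2$ keeps $T>R^2/2$ as long as the motor travel $\int_0^t|\dot\theta|$ is at most $\varepsilon R^2$.*

*Proof.* The derivative of $T+P+\frac12q^\top Kq-q^\top K\theta$ is $-q^\top K\dot\theta$. Along the motion from $x_R(y)$ we therefore have
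$$|T-R^2|+|G|\le c\Big(1+\int_0^t|\dot\theta|\Big),\qquad t\le t_y.$$
Take $\varepsilon$ small and $R$ large. A motion that violates the conclusion must leave $\mathcal K$ before it does so, and it then satisfies (9). By Lemma 2, this cannot happen for every $y$. ∎

For a linear robot, by comparison, a motor travel of order $R$ suffices to stop these motions.

### 4.3 Lower bounds for arbitrary controllers

A discontinuous controller might push the links out of a trap. Near an elliptic geodesic, even discontinuous control does not lower the growth exponent below the following value.

**Proposition 3.** *Suppose that $D=0$ and that $M$ has an $N$-elliptic closed geodesic, with $N\ge3$. If any controller satisfies (1), then $\kappa(r)\ge r^\alpha$ for every $\alpha<2-\frac1{N-1}$ and all large $r$.*

*Proof.* Let $\mathcal K$ be a compact neighborhood of the geodesic $\gamma$. Start the links at $\gamma(0)$, moving along $\gamma$ with $T=R^2$, and take $\theta=p_m=0$. The initial error is at most $c_0R$. Since the range of $\alpha$ is open, it suffices to exclude $\kappa(c_0R)\le R^\alpha$ for large $R$, with $\alpha>0$. Assume this inequality, and put
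$$\delta=R^{\alpha-2},\qquad t_*=(2/\lambda)\log R.$$

While $t\le t_*$ and $q$ remains in $\mathcal K$, Lemma 1 and (7) give
$$|G|+\int_0^t\big(|\dot G|+|\dot{\mathcal E}|\big)\le c\,\delta R^2.$$
Hence both $\mathcal E$ and $T$ equal $R^2(1+O(\delta))$. Introduce
$$d\tau=\sqrt{\mathcal E}\,dt,\qquad \hat p=p/\sqrt{\mathcal E},\qquad a=G/\mathcal E,\qquad H_a=\tfrac12\hat p^\top M^{-1}\hat p-a^\top q.$$
Let primes denote derivatives in $\tau$. Along the motion,
$$H_a=1,\qquad q'=\frac{\partial H_a}{\partial\hat p},\qquad \hat p'=-\frac{\partial H_a}{\partial q}-\frac{\mathcal E'}{2\mathcal E}\,\hat p. \tag{10}$$
With $\mu=|a'|+|\mathcal E'/\mathcal E|$, the preceding estimates give $|a|+\int\mu\,d\tau\le c\delta$.

Take a hypersurface $\Sigma$ transverse to $\gamma$ at $\gamma(0)$. For small constant $a$, canonical coordinates $z$ on $T^*\Sigma$ parametrize a local section of $\{H_a=1\}$. The return maps $\Pi_a$ satisfy the hypotheses of Theorem 1. Let $\tau_k$ and $z_k$ be the successive crossing times and crossing points of the actual motion, and put $w_k=|\zeta_{a(\tau_k)}(z_k)|$. Then $w_0\le c\delta$.

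If $w_k$ is small, compare (10) over one turn with the flow for the frozen parameter $a(\tau_k)$. By Gronwall's inequality, their distance at time $\tau$ is at most $c\int_{\tau_k}^\tau\mu$. The motion thus stays within $c(w_k+\delta)$ of $\gamma$, and by transversality it returns after a time close to the period. Using (2) and the smoothness of $\zeta_a$ in $a$, we obtain
$$w_{k+1}\le w_k+c\,w_k^N+c\int_{\tau_k}^{\tau_{k+1}}\mu\,d\tau. \tag{11}$$

There are at most $cRt_*$ turns before $t_*$. Choose $c_1$ so that $w_0+c\int\mu\,d\tau\le c_1\delta$. If $w_j\le2c_1\delta$ for all $j<k$, then summing (11) gives
$$w_k\le c_1\delta+cRt_*(2c_1\delta)^N\le2c_1\delta$$
for large $R$, because $(2-\alpha)(N-1)>1$. By induction, $q$ stays within $c\delta$ of $\gamma$, and hence in $\mathcal K$, until $t_*$.

It follows that $T(t_*)\ge R^2/2$. But (1) gives $|x(t_*)-x_d(t_*)|\le R^{\alpha-2}\le1$, a contradiction. ∎

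For fixed $N$, the hypothesis on $M$ persists under $C^2$-small changes. The case $N=3$ already excludes GES at every rate.

### 4.4 Genericity

**Proposition 4.** *Let $n\ge3$. The matrices that have a trap form an open and dense subset $\mathcal M_1$ of $\mathcal M$. The matrices that have a closed geodesic which is $N$-elliptic for every $N$ form a dense subset $\mathcal M_2$.*

*Proof.* Definition 3 is a strict inequality on a compact set, and it involves $M$ only through its Christoffel symbols. Hence $\mathcal M_1$ is open. To prove density, fix $M\in\mathcal M$ and a small $\varepsilon>0$.

*A closed curve of small curvature.* The time-one geodesic map preserves the Liouville measure on the compact connected unit tangent bundle of $\mathbb T^n$. Every point is therefore chain recurrent, and any two points are joined by an $\varepsilon$-pseudo-orbit [17]. Consecutive geodesics in such a pseudo-orbit are $O(\varepsilon)$-close in $C^2$ over a unit time interval. Interpolating between them with $\chi$ gives a smooth arc whose geodesic curvature is at most $c\varepsilon$ and which is geodesic near its ends.

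Fix a unit vector $v$. Take such an arc $\Gamma_1$ from $v$ to $-v$, and another arc $\Gamma_2$ from $-v$ to $v$. The reversed arc $\bar\Gamma_1$ also leads from $v$ to $-v$, and $\bar\Gamma_2$ leads from $-v$ to $v$. Thus $\Gamma_1\Gamma_2\bar\Gamma_1\bar\Gamma_2$ is a smooth closed curve with zero net displacement. Since $n\ge3$, a $C^2$-small perturbation turns it into a curve $\gamma$ embedded in $\mathbb T^n$. Its lift to $\mathbb R^n$ is closed, and its curvature vector $k(s)$ satisfies $|k|\le c\varepsilon$.

*Making the curve a geodesic.* Let $y$ be the normal displacement in a tubular neighborhood of $\gamma$ of radius $\rho$, and put
$$\varphi=\chi(|y|/\rho)\,\langle k(s),y\rangle.$$
Along $\gamma$ we have $\varphi=0$ and $\operatorname{grad}\varphi=k$. The curvature vector of $\gamma$ in the metric $e^{2\varphi}M$ is therefore $k-\operatorname{grad}\varphi=0$. Also $\|\varphi\|_{C^1}\le c\varepsilon+O(\rho)$, with $c$ independent of $\gamma$.

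Next apply a second conformal change, with exponent $\frac12\chi(|y|/\rho')\langle Q(s)y,y\rangle$, where $Q$ is symmetric. This exponent has $C^1$ norm $O(\rho')$. The change preserves the geodesic $\gamma$ and parallel transport along it, and it replaces the Jacobi curvature operator $\mathcal R(s)$ by $\mathcal R(s)-Q(s)$. We can thus prescribe $\mathcal R$ freely while staying arbitrarily $C^1$-close to $M$.

*Creating a trap.* Choose $\mathcal R=-I$. In Fermi coordinates, $g_{ss}=1+|y|^2+O(|y|^3)$, $g_{si}=O(|y|^2)$ and $g_{ij}=\delta_{ij}+O(|y|^2)$. The Hessian of $|y|^2$ is the Lie derivative of the metric along $y\cdot\partial_y$, so
$$\tfrac12\operatorname{Hess}|y|^2=\big(|y|^2+O(|y|^3)\big)ds^2+O(|y|^2)\,ds\,dy+\big(1+O(|y|^2)\big)|dy|^2.$$
This is positive definite for small $y\ne0$. The normal bundle of $\gamma$ is orientable and hence trivial. A thin tube around $\gamma$ is therefore a trap.

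*Creating an elliptic geodesic.* Since the normal holonomy lies in $SO(n-1)$, there is a periodic orthonormal normal frame with a constant skew connection matrix $\Omega$. We may take $\Omega$ to consist of $2\times2$ blocks, with a final zero entry if $n-1$ is odd. Choose $\mathcal R=\Lambda-\Omega^2$, with $\Lambda$ positive and diagonal. The Jacobi equation becomes
$$y''+2\Omega y'+\Lambda y=0.$$
In a block with off-diagonal entries $\pm o$, the two frequencies satisfy
$$\omega_1^2\omega_2^2=\Lambda_1\Lambda_2,\qquad \omega_1^2+\omega_2^2=\Lambda_1+\Lambda_2+4o^2.$$
Every positive pair with $|\omega_1-\omega_2|>2|o|$ can be obtained. If $L$ is the length of $\gamma$, we can therefore make $1,\omega_1L/2\pi,\dots,\omega_{n-1}L/2\pi$ rationally independent. Then $\gamma$ is $N$-elliptic for every $N$. ∎

Theorem 2 follows from Propositions 1–4.

## 5 Evaluation on three robots

The inertia matrix of a serial arm does not depend on its first joint, so serial arms are not generic in $\mathcal M$ and must be examined separately. We treat two serial designs and one closed chain. The links are undamped throughout this section.

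### 5.1 Arms with two revolute joints

This class includes the link geometry of the experimental robot in [5].

**Proposition 5.** *Consider a periodic model with $n=2$, $M=M(q_2)$ and $D=0$. There is a continuous controller that achieves GES at every rate.*

*Proof.* We modify the construction of Proposition 1 so that $|\dot G|\le cR$ in every stage. The unloading stage already has this property. Since $q_1$ is cyclic, $\dot p_1=G_1$. Let $\bar q_2$ be a critical point of $M_{11}$.

*Removing the base momentum.* Apply $G_1=p_1^0\dot\chi$ and $G_2=0$, where $p_1^0$ is the value of $p_1$ at the start of the stage. At its end $p_1=0$, and the speed is at most $cR$.

*Positioning the second joint.* Keep $G_1=0$. Put $m=\det M/M_{11}$ and $s=\int_{\bar q_2}^{q_2}\sqrt m$. On $\{p_1=0\}$ the dynamics reduce to $\ddot s=wG_2$, where $w=m^{-1/2}$ is bounded above and away from zero. Choose $k$ with $kw\ge9$, and set
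$$\tau=1-t,\qquad z=s/\tau,\qquad e=\dot s+5z,\qquad G_2=-(1-\chi)\,k\,e/\tau.$$
For $t\le2/3$ the closed loop is linear in $(s,\dot s)$ with bounded coefficients, so $s,\dot s,G_2,\dot G_2$ are $O(R)$. For $t\ge2/3$,
$$\tau\dot z=e-4z,\qquad \tau\dot e=-(kw-5)e-20z.$$
Hence $V=20z^2+e^2$ satisfies $\tau\dot V\le-8V$, and $|z|+|e|\le cR\tau^4$. It follows that $|G_2|\le cR\tau^3$, $|\dot G_2|\le cR\tau^2$ and $\ddot G_2\to0$ as $t\to1$. The links come to rest with $q_2=\bar q_2$, and the motion depends continuously on $x_0$ up to the end of the stage.

*Positioning the first joint.* Follow $q=(q_1^0\chi,\bar q_2)$, where $q_1^0=O(R)$ is the current value of $q_1$. The Coriolis term is $-\frac12M_{11}'(\bar q_2)\dot q_1^2e_2=0$. Thus $G=M(\bar q_2)e_1\ddot q_1$, and $|G|+|\dot G|\le cR$.

Finish with Step 3 of Proposition 1, taking $\bar q=(0,\bar q_2)$. The state error is at most $cr$ and vanishes after a fixed time. ∎

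### 5.2 A gantry with an oblique wrist

Two orthogonal horizontal slides, with positions $q_1,q_2$, carry a wrist with angles $q_w=(q_3,q_4)$. All four joints are flexible. The first wrist axis is horizontal, and the second meets it at $45^\circ$. A payload of mass $m$ sits at the end of a unit vector $v(q_w)$ that starts at this intersection and makes an angle of $75^\circ$ with the second axis. The wrist links are balanced and have a positive definite inertia matrix $M_w$. If $m_1,m_2$ are the other masses moved by the slides, then
$$2T=\sum_{i=1}^2\big[m_i\dot q_i^2+m(\dot q_i+\dot v_i)^2\big]+m\dot z^2+\dot q_w^\top M_w\dot q_w,\qquad z=v_3(q_w).$$
With gravity included, this model is periodic.

**Proposition 6.** *For all sufficiently large $m$, every continuous controller satisfying (1) for this robot, at any rate, has $\kappa(r)\ge cr^2$ for large $r$. The order in Proposition 1 is therefore optimal for it.*

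*Proof.* *Reduction to the wrist.* Put $X_i=q_i+\frac m{m+m_i}v_i$, so that $q=(X,0)+\Psi(q_w)$ for a smooth map $\Psi$. The kinetic metric splits into a constant metric in $X$ and the wrist metric
$$g=\bar g+m\,dz^2,\qquad \bar g=M_w+\sum_{i=1}^2\frac{mm_i}{m+m_i}\,dv_i^2.$$
The wrist therefore obeys (4) with inertia $g$ and force $(\partial\Psi/\partial q_w)^\top G$.

Start with $X=\dot X=0$, let $T$ denote the kinetic energy of the wrist, and replace $G^\top q$ by $G^\top\Psi(q_w)$ in (7). Since (5) holds globally, the proofs of Lemmas 1 and 2 and Proposition 2 apply unchanged. It remains to find a trap for $g$. Note that $\bar g$ converges smoothly to a metric $g_0$ as $m\to\infty$.

*Level curves of the height.* The angle $\vartheta$ between $v$ and the first wrist axis satisfies
$$\cos\vartheta=\cos45^\circ\cos75^\circ+\sin45^\circ\sin75^\circ\cos q_4,$$
and $z=\sin\vartheta(q_4)\cos(q_3+\psi(q_4))$ for a smooth function $\psi$. The function $\sin\vartheta$ has nondegenerate minima with value $1/2$ at $q_4=0,2\pi$, and with value $\sqrt3/2$ at $q_4=\pi$. For $1/2<z<\sqrt3/2$, each level set in the region $0<q_4<2\pi$, $|q_3+\psi|<\pi/2$ is therefore a regular simple closed curve. At both ends of this range, the curves approach nondegenerate saddles.

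Let $L(z)$ be the $g_0$-length of such a curve, $s$ its arclength and $\mathbf t$ its unit tangent. The first variation formula gives
$$L'(z)=\oint f\,ds,\qquad f=\frac{\operatorname{Hess}_{g_0}z(\mathbf t,\mathbf t)}{|dz|_{g_0}^2}.$$
In Morse coordinates at a saddle of height $z_0$, the curve is $\xi_1\xi_2=\varepsilon$, where $\varepsilon=z-z_0$. There $f=-\varepsilon\,a(\xi)|\xi|^{-4}+O(|\xi|^{-1})$, with $a$ bounded between positive constants. The integral of the first term has sign $-\operatorname{sgn}\varepsilon$ and magnitude at least $c|\varepsilon|^{-1/2}$. All other contributions are $O(|\log|\varepsilon||)$. Hence there are levels $z_1<z_2$ with $L'(z_1)<0<L'(z_2)$.

*Convexity.* On the level $z_i$, choose a periodic function $\phi_i$ with $\phi_i''=f-L'(z_i)/L(z_i)$. Extend it to be constant along the $g_0$-gradient lines of $z$. For every smooth function $\phi$,
$$\operatorname{Hess}_g\phi=\operatorname{Hess}_{\bar g}\phi-\frac{m\langle dz,d\phi\rangle_{\bar g}}{1+m|dz|_{\bar g}^2}\operatorname{Hess}_{\bar g}z.$$
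On the $g_0$-unit tangents of the curve $z-\phi_i/m=z_i$, the form $m\operatorname{Hess}_g(z-\phi_i/m)$ therefore converges uniformly to $f-\phi_i''=L'(z_i)/L(z_i)$. This limit is negative for $i=1$ and positive for $i=2$. For large $m$, the annulus between the two curves is thus a trap. ∎

### 5.3 A rod guided through a pivot

A planar Cartesian stage of unit mass, with position $q\in\mathbb R^2$, is driven through two springs. A massless rod of length $6$ is hinged to the stage. It slides through a ball pivot at unit distance above the origin and carries a mass $2$ at its tip.

Let $\rho=\sqrt{1+|q|^2}$ and let $\varphi$ be the polar angle of $q$. The kinetic metric is $e(\rho)\,d\rho^2+f(\rho)\,d\varphi^2$, where
$$e=2+\frac{\rho^2}{\rho^2-1}+\frac{2(6-\rho)^2}{\rho^2(\rho^2-1)},\qquad f=(\rho^2-1)\Big(1+\frac{2(6-\rho)^2}{\rho^2}\Big).$$
Thus $f'=6\rho-24-24\rho^{-2}+144\rho^{-3}$. At a point where $\dot\rho=0$, a geodesic satisfies $2e\ddot\rho=f'\dot\varphi^2$. Since $f'(3)=-10/3$ and $f'(4)=3/4$, the annulus $3\le\rho\le4$ is a trap.

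Moreover $f'(2)=0$, $f''(2)=-15$ and $e(2)=6$. The circle $\rho=2$ is therefore a closed geodesic with
$$\nu=\sqrt{-f''(2)/(2e(2))}=\sqrt5/2.$$
Since $\nu$ is irrational, Proposition 3 applies for every $N$.

**Corollary 2.** *For this robot, no controller achieves GES, or any overshoot $\kappa(r)=O(r^\alpha)$ with $\alpha<2$, at any rate. This holds for every stiffness and every reference, including a constant set point.*

## 6 Conclusions

Global feedback linearizability and virtual contraction do not give FJRs the global exponential stability available to rigid robots. For $C^1$-generic periodic inertia matrices with at least three joints, continuous controllers cannot exceed the natural damping rate with linear overshoot. Above twice that rate, their optimal overshoot is quadratic. For undamped links, a nonresonant elliptic geodesic forces the growth exponent two on every controller.

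The designs given here use the exact model and plan a motion from a sample of the state. We have not shown that smooth static feedback attains the same bounds, or that the exponent $\lambda/d$ is sharp for $d<\lambda<2d$. Serial arms with three or more joints, all revolute, also remain undecided, because spinning the base changes the geometry seen by the other joints.
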